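# Sharp complexity exponents for global optimal control of Lipschitz and finitely smooth ODEs in arbitrary state dimension

Claude

*Autonomous unpublished manuscript*

### SUMMARY

This article determines how the worst-case work of deterministic global optimal control grows with the tolerance $\varepsilon$ when the number of states $n_x$ is arbitrary. The horizon and the number of controls are fixed, and the controls are measurable with values in a box. The right-hand side has derivatives up to order $r$ bounded in the Euclidean norm, with $r=1$ meaning Lipschitz. Let $d-1$ controls enter nonlinearly. The reachable set is shown to have worst-case metric entropy $\varepsilon^{-\alpha}$, up to logarithmic factors, where $\alpha=2d/(d+2r)$. A derivative-free algorithm solves problems with Lipschitz objective, path and terminal constraints, all to tolerance $\varepsilon$, with work $\mathrm{poly}(n_x)\exp(\tilde O(\varepsilon^{-\alpha}))$. No deterministic method based on function evaluations has a smaller exponent. For Lipschitz control-affine systems, $\alpha=2/3$. If $r\ge2$, the objective has a Lipschitz gradient and there are no state constraints, the exponent drops to $d/(d+2r-1)$. Under the exponential time hypothesis, both exponents are optimal even for data given by explicit formulas.

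**KEY WORDS:** Optimal control; Global optimization; Reachable sets; Metric entropy; Computational complexity

## 1. INTRODUCTION

This work asks how much computation is needed to solve a nonconvex optimal control problem to guaranteed global optimality. The system is a general nonlinear system of ordinary differential equations (ODEs) with few controls and arbitrarily many states. Nothing is assumed about the regularity or switching structure of optimal controls.

The question arises from the work of Scott, Chachuat and Barton [1]. For Lipschitz right-hand sides, they construct convex and concave relaxations of parametric ODE solutions at a cost comparable to that of a simulation. They observe that global solvers nevertheless handle only small problems, and that tighter relaxations based on high-order Taylor expansions are expensive in high dimension. They leave open whether a suitable compromise exists, and they propose passing from parameters to control functions. Behind both issues is one question: what is the best relation between accuracy and total work that any method can achieve over control functions, if its cost may grow only polynomially with the number of states?

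The relaxations of [1] have since been extended to control functions [2] and tightened [3, 4]. Houska and Chachuat developed a convergent branch-and-lift method [5]. They also proved run-time bounds in Hilbert space under regularity conditions on the cost and the feasible set [6]. Dynamic programming on a grid is polynomial in $1/\varepsilon$, but with a degree proportional to $n_x$. Tree methods avoid the grid by merging nearby states [7]. For differentially flat systems, Deshpande and How [8] obtain command sets of size $\exp(O(1/\varepsilon))$, and bounds on pruned trees that are exponential in the dimension of the flat state.

To compare methods, write a dimension-free work bound as $\exp(\varepsilon^{-a})$, ignoring logarithms. For control-affine systems, enumeration of step controls gives $a=1$. Counting the iterated integrals used by schemes of order $r$ [9] leads to $a=1/r$. No list of controls chosen independently of the system can improve on $1/r$ (Remark 4.1).

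In this article the optimal exponents are found, and they are smaller. Fix the horizon, the number of controls and a Euclidean bound on the data. Let $r$ be the smoothness of the right-hand side, let $d-1$ controls enter nonlinearly, and put

$$\alpha=\frac{2d}{d+2r},\qquad \beta=\frac{d}{d+2r-1}. \tag{1}$$

- With a Lipschitz objective and Lipschitz state constraints, the exponent $\alpha$ is attained (Theorem 5.1). It is optimal for deterministic methods based on evaluations (Theorem 4.2).
- With $r\ge2$, an objective with Lipschitz gradient and no state constraints, the exponent $\beta$ is attained (Theorem 5.2).
- Under the exponential time hypothesis (ETH), neither exponent can be lowered by a deterministic method that reads the formulas defining the problem (Theorem 4.3). This covers methods built on factorable relaxations.

Table I. Values of the exponents.

| System | $\alpha$, $r=1$ | $\alpha$, $r=2$ | $\beta$, $r=2$ |
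|---|---|---|---|
| Control-affine ($d=1$) | 2/3 | 2/5 | 1/4 |
| One nonlinear control ($d=2$) | 1 | 2/3 | 2/5 |

The central result is that reachable sets have metric entropy $\tilde O(\varepsilon^{-\alpha})$ in every dimension (Theorem 4.1). As in [1], an enclosure is propagated along the flow and analyzed through Picard iterates. Here the propagated quantity is one number, the Gaussian width of the enclosure, which does not increase under convexification. High-order Taylor expansions occur only in the proofs. The algorithm of Theorem 5.1 obtains their benefit without computing any derivative.

Several ingredients come from other fields. The exponent $\alpha$ is known for convex hulls of smoothly parametrized sets in Hilbert space [10, 11], which essentially covers right-hand sides that do not depend on the state. The new point in Theorem 4.1 is that nonlinear dependence on the state does not raise the exponent. Gaussian comparison for compositions of maps is a standard tool in learning theory [12]. The recursion on time intervals in §5 follows Savitch [13], and the hardness proofs use a theorem of Motzkin and Straus [14].

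Section 2 collects the cited results, and §3 states the problem. Section 4 proves the entropy theorem and the lower bounds. Section 5 gives the algorithms, and §6 applies the results to a circuit model.

## 2. PRELIMINARIES

Vectors carry the Euclidean norm, and multilinear maps carry the induced operator norm. Let $A\subset\mathbb R^n$ be nonempty and bounded. Write $\operatorname{rad}A=\sup_{a\in A}\|a\|$, and let $\operatorname{aco}A$ be the convex hull of $A\cup(-A)$. Let $N(A,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $A$.

**Definition 2.1**
The *Gaussian width* of $A$ is $w(A)=\mathbb E\sup_{a\in A}\Gamma^{\mathrm T}a$, where $\Gamma$ is a standard Gaussian vector. The width and radius of a bounded map are those of its range.

The width is nonnegative, monotone, positively homogeneous and additive under Minkowski sums. It is unchanged by reflection and by taking the closed convex hull.

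**Theorem 2.1** ([15, 16])

1. If $\|F(\omega)-F(\omega')\|\le\|H(\omega)-H(\omega')\|$ for all $\omega,\omega'$, then $w(F)\le w(H)$.
2. $\log N(A,\varepsilon)\le C_0\,w(A)^2/\varepsilon^2$, with $C_0$ an absolute constant.
3. $w(A_1\cup\dots\cup A_K)\le\max_i w(A_i)+\sqrt{2\log K}\,\max_i\operatorname{rad}A_i$.

These are the Sudakov–Fernique inequality, Sudakov's inequality, and the maximal inequality that follows from Gaussian concentration.

By [17], ETH is equivalent to the existence of $c>0$ such that no deterministic algorithm decides 3-SAT with $N$ clauses in time $O(2^{cN})$. Let $\operatorname{ind}(G)$ denote the independence number of a graph $G$. The next statement combines the quasi-linear PCP theorem [18] with the linear-size reductions of [19].

**Theorem 2.2**
There are constants $D\ge1$ and $\theta_0>0$, and a polynomial-time map from 3-SAT instances with $N$ clauses to pairs $(G,k)$, with the following properties. The graph $G$ has $K\le N(\log N)^{O(1)}$ vertices and degree at most $D$, and $k$ is an integer. If the instance is satisfiable, then $\operatorname{ind}(G)\ge k$. Otherwise $\operatorname{ind}(G)\le k-\theta_0K$.

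**Theorem 2.3** ([14])
Let $S$ be the identity plus the adjacency matrix of $G$. Then $z^{\mathrm T}Sz\ge(\mathbf 1^{\mathrm T}z)^2/\operatorname{ind}(G)$ for all $z\ge0$.

## 3. PROBLEM STATEMENT

**Definition 3.1**
Let $I=[0,1]$, $U=[0,1]^{n_u}$ and $P=U\times[0,1]^{n_v}$. Here $n_u,n_v\ge0$ and $n_p=n_u+n_v\ge1$. Put $d=n_u+1$. A *control* is a measurable map $p=(u,v):I\to P$. Its trajectory $x(\cdot,p)$ solves

$$\dot x=f(t,p(t),x)\equiv\sum_{i=0}^{n_v}v_i(t)f_i(t,u(t),x),\qquad x(0)=x_0\in\mathbb R^{n_x}, \tag{2}$$

where $v_0\equiv1$. The *reachable set* is $X=\{x(1,p):p\text{ is a control}\}$.

The case $n_v=0$ is a general nonlinear system. The case $n_u=0$ is a control-affine system.

**Assumption 3.1**
For an integer $r\ge1$, each $f_i$ is $r-1$ times differentiable on $I\times U\times\mathbb R^{n_x}$. For $0\le k\le r-1$, the derivative $D^kf_i$ is bounded by $L$ and is $L$-Lipschitz.

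*Remark 3.1*
If all trajectories lie in a ball of radius $R\ge1$ about the origin, it suffices to have these bounds on the ball of radius $2R$. One multiplies $f$ by a smooth cutoff function of $\|x\|^2/R^2$, whose derivatives are bounded independently of $n_x$.

The optimal control problem is

$$g^*=\inf_p\ g_0(x(1,p))\quad\text{s.t.}\quad g_1(t,x(t,p))\le0\ \ \forall t\in I,\qquad g_2(x(1,p))\le0. \tag{3}$$

**Assumption 3.2**
The scalar functions $g_0,g_1,g_2$ are $L$-Lipschitz.

Any number of constraints can be combined by taking their maximum. A running cost that satisfies Assumption 3.1 can be appended as a state.

**Definition 3.2**
An *$\varepsilon$-solution* of (3) is either a correct declaration of infeasibility, or a control with cost at most $g^*+\varepsilon$ and constraint values at most $\varepsilon$. In the second case its cost must also be reported to within $\varepsilon$. If (3) is infeasible, then $g^*=+\infty$.

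Throughout, $r,n_u,n_v$ and $L>0$ are fixed, and $\varepsilon$ is small. Positive constants $c,C$ depend only on these four quantities, never on $n_x$. The notation $\tilde O$ hides a factor $C\log^C(1/\varepsilon)$. *Work* counts arithmetic operations and evaluations of the data.

## 4. THEORETICAL DEVELOPMENT

Let $H_r(\varepsilon)$ be the supremum of $\log N(X,\varepsilon)$ over all dimensions $n_x$ and all systems (2) satisfying Assumption 3.1.

**Theorem 4.1**
With $\alpha$ as in (1), $\ c\,\varepsilon^{-\alpha}\le H_r(\varepsilon)\le C\varepsilon^{-\alpha}\log^C(1/\varepsilon)$.

The upper bound is proved in §4.1 and the lower bound in §4.2.

### 4.1. Propagation of the width

Fix a step $h=2^{-\ell}$, with $\ell$ a sufficiently large integer. In this subsection, $A\lesssim B$ and $A=\tilde O(B)$ both mean $A\le C\ell^CB$. A plain $C$ contains no factor of $\ell$. This distinction matters because some constants will be exponentiated. For a bounded set or map $A$, define

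$$[\![A]\!]=w(A)+\sqrt\ell\,\operatorname{rad}A .$$

**Lemma 4.1**

1. $[\![F+H]\!]\le[\![F]\!]+[\![H]\!]$.
2. For at most $2^{C\ell}$ sets $A_i$, $[\![\bigcup_iA_i]\!]\le C'\max_i[\![A_i]\!]$, where $C'$ depends only on $C$. In particular, $[\![\operatorname{aco}A]\!]\le C[\![A]\!]$.
3. Let $F(\omega,t)$ be bounded and let $v(\omega,t)\in[-1,1]$, both measurable in $t\in[a,a+h]$. Then the map $H(\omega,t)=\int_a^tvF\,ds$ satisfies $[\![H]\!]\le Ch[\![F]\!]$.

*Proof*
Width and radius are both subadditive, which gives the first claim. The second follows from part 3 of Theorem 2.1. For the third, every value of $H/h$ lies in the closure of the absolutely convex hull of the range of $F$. □

**Definition 4.1**
A set is *graded* if it is contained in a set of the form

$$\sum_{j=0}^{\ell}2^{-jr}\operatorname{aco}V_j, \tag{4}$$

where the $V_j$ are finite, $\operatorname{rad}V_j\lesssim1$, $|V_j|\lesssim2^{jn_u}$ for $j<\ell$, and $|V_\ell|\le2^{C\ell}$.

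The constants in this definition will change only a bounded number of times. By Lemma 4.1, a graded set $A$ satisfies $[\![A]\!]\lesssim1$.

Fix $[a,a+h]\subset I$ and $\bar x\in\mathbb R^{n_x}$. For $0\le j\le\ell$, partition $U$ into $2^{jn_u}$ nested dyadic cubes of generation $j$. If $n_u=0$, each generation consists of one point. For a cube $Q$ with center $u_Q$, let $T_{i,Q}$ be the Taylor polynomial of $f_i$ of degree $r-1$ at $(a,u_Q,\bar x)$. Put

$$T_{i,j}(t,u,y)=T_{i,Q}(t,u,\bar x+y),$$

where $Q$ is the cube of generation $j$ containing $u$. For each control, define the Picard iterates

$$y^0=0,\qquad y^{m+1}(t)=\int_a^t\sum_i v_i(s)\,T_{i,\ell}(s,u(s),y^m(s))\,ds. \tag{5}$$

**Lemma 4.2**
For each $m\le r$, the set of values $y^m(t)/h$, over all controls and all $t\in[a,a+h]$, is graded.

*Proof*
The claim is trivial for $m=0$. Suppose it holds for $m$. With $T_{i,-1}=0$, write

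$$T_{i,\ell}=\sum_{j=0}^\ell(T_{i,j}-T_{i,j-1}).$$

Let $Q$ have generation $j\ge1$ and parent $Q'$. Apply Taylor's theorem to $D^kf_i$ about $(a,u_{Q'},\bar x)$. It shows that the $k$th derivative of $T_{i,Q}-T_{i,Q'}$ at $(a,u_Q,\bar x)$ has norm at most $C2^{-j(r-k)}$. Therefore, for $u\in Q$,

$$(T_{i,j}-T_{i,j-1})(t,u,y)=2^{-jr}\sum_{k=0}^{r-1}B_{i,Q,k}[\zeta,\dots,\zeta],\qquad \zeta=2^j(t-a,\,u-u_Q,\,y), \tag{6}$$

where $B_{i,Q,k}$ is $k$-linear with norm at most $C$. For $j=0$, the same representation follows directly from Assumption 3.1.

Take $y=y^m(t)$. The first $d$ coordinates of $\zeta$ lie in $[-1,1]$, and $2^jh\le1$. Hence all the vectors $\zeta$, for all $j$ and $Q$, lie in a single set of the form (4). It is obtained from the induction hypothesis by adding suitable multiples of $d$ coordinate vectors to $V_0$ and enlarging the radii by a constant factor.

Expand (6) by multilinearity. For each tuple $(i,k,j,j_1,\dots,j_k)$, the resulting term lies in

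$$2^{-nr}\operatorname{aco}\{B_{i,Q,k}[a_1,\dots,a_k]:\ Q\text{ of generation }j,\ a_\mu\in V_{j_\mu}\},\qquad n=j+j_1+\dots+j_k.$$

The listed vectors have norm $\lesssim1$. Their number is $\lesssim2^{nn_u}$ if $n<\ell$, and is at most $2^{C\ell}$ in every case. Assign them to level $\min(n,\ell)$.

There are $\lesssim1$ tuples. A sum of $N$ absolutely convex hulls lies in $N$ times the absolutely convex hull of the union. Thus all values of the integrand in (5) lie in a set of the form (4). That set is compact and absolutely convex, so it also contains $y^{m+1}(t)/h$. □

The next lemma propagates an enclosure over one step.

**Lemma 4.3**
Let $Z$ be nonempty and bounded. The states reachable at time $a+h$ from $\bar x+Z$ at time $a$ are covered by $\exp(\tilde O(h^{-n_u}))$ translates of a set $Z'$ satisfying

$$[\![Z']\!]\le(1+Ch)[\![Z]\!]+\tilde O(h^{r+1}). \tag{7}$$

*Proof*
All maps in this proof are functions of the initial offset $z_0\in Z$, the control, and $t\in[a,a+h]$. Let $y$ and $z$ be bounded maps with $[\![y]\!]\lesssim h$. We first prove

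$$[\![f_i(t,u,\bar x+y)-T_{i,\ell}(t,u,y)]\!]\lesssim h^r, \tag{8}$$

$$[\![f_i(t,u,\bar x+y+z)-f_i(t,u,\bar x+y)]\!]\le C[\![z]\!]+\tilde O(h^r). \tag{9}$$

By part 2 of Lemma 4.1, it suffices to consider arguments for which $u(t)$ lies in one cube $Q$ of generation $\ell$. Put $\xi=(t-a,u-u_Q,y)$ and $\rho=\operatorname{rad}\xi$. Then $\rho\le[\![\xi]\!]\lesssim h$.

For $\|\xi\|\le\rho$, the Taylor remainder $f_i-T_{i,Q}$ is bounded by $C\rho^r$ and has Lipschitz constant $C\rho^{r-1}$. Part 1 of Theorem 2.1 now gives (8).

Let $\Psi(\xi,z)$ be the difference in (9). Then $\|\Psi\|\le L\|z\|$ and

$$\|\Psi(\xi,z)-\Psi(\xi',z')\|\le L\|z-z'\|+\lambda\|\xi-\xi'\|.$$

Here $\lambda=2L$ if $r=1$. If $r\ge2$, we may take $\lambda=L\operatorname{rad}z$, because $Df_i$ is $L$-Lipschitz. Comparison with the map $\sqrt2\,(Lz,\lambda\xi)$ gives

$$[\![\Psi]\!]\le C[\![z]\!]+\sqrt2\,\lambda\,w(\xi).$$

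If $r=1$, the last term is $\tilde O(h)$. If $r\ge2$, it is at most $C[\![z]\!]$, since $w(\xi)\le1$ for small $h$. This proves (9).

By Lemma 4.2, $[\![y^m]\!]\lesssim h$ for $m\le r$, so both estimates apply to the iterates. Put $e^m=y^{m+1}-y^m$. Then $[\![e^0]\!]\lesssim h$. Subtract successive equations in (5), and use (8) twice and (9) once. This gives

$$[\![e^m]\!]\lesssim h\big([\![e^{m-1}]\!]+h^r\big),\qquad1\le m\le r-1.$$

Consequently $[\![e^{r-1}]\!]\lesssim h^r$.

Now let $x(t)$ be the trajectory from $\bar x+z_0$, and put $z=x-\bar x-y^r$. Then

$$z(t)=z_0+\int_a^t\sum_iv_i\Big[f_i\big(s,u,\bar x+y^{r-1}+(e^{r-1}+z)\big)-T_{i,\ell}(s,u,y^{r-1})\Big]ds.$$

By (8), (9) and Lemma 4.1,

$$[\![z]\!]\le[\![Z]\!]+Ch[\![z]\!]+\tilde O(h^{r+1}).$$

Since $[\![z]\!]$ is finite and $Ch\le1/2$, the bound (7) holds for $[\![z]\!]$.

Finally, represent the values of $y^r/h$ as in (4). Let $E$ be the span of $V_0,\dots,V_{\ell-1}$, so that $\dim E\lesssim h^{-n_u}$. Then $y^r(a+h)$ is the sum of a vector in $E$ of norm $\lesssim1$ and a vector in $h^{r+1}\operatorname{aco}V_\ell$.

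Let $B$ be the ball in $E$ of radius $h^{r+1+n_u}$ about the origin. By volume comparison, $\exp(\tilde O(h^{-n_u}))$ translates of $B$ cover the possible vectors in $E$. Moreover,

$$[\![B]\!]\le h^{r+1+n_u}\big(\sqrt{\dim E}+\sqrt\ell\big)\lesssim h^{r+1}.$$

The set $Z'=\operatorname{range}(z)+h^{r+1}\operatorname{aco}V_\ell+B$ has the required properties. □

*Proof of the upper bound in Theorem 4.1*
Start from $\bar x=x_0$ and $Z=\{0\}$. At each of the $1/h$ steps, apply Lemma 4.3 to every set produced by the previous step. This covers $X$ by $\exp(\tilde O(h^{-d}))$ sets. Since $(1+Ch)^{1/h}\le e^C$, each has width $\tilde O(h^r)$. Part 2 of Theorem 2.1 gives

$$\log N(X,\varepsilon)\lesssim h^{-d}+h^{2r}\varepsilon^{-2}.$$

Choose $h$ within a factor of two of $\varepsilon^{2/(d+2r)}$. Both terms are then $O(\varepsilon^{-\alpha})$. □

### 4.2. Lower bounds

Fix a piecewise polynomial $C^r$ function $\phi:\mathbb R\to[0,1]$ with rational data, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Let $M$ be a power of four, and put $h=1/M$ and $K=M^d$. For $s\in\{0,\dots,M-1\}^d$, define

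$$\psi_s(t,u)=\phi(Mt-s_0)\prod_{i=1}^{n_u}\phi(Mu_i-s_i).$$

Put $b_s=\psi_s$ if $n_u\ge1$, and $b_s=v_1\psi_s$ if $n_u=0$. Consider the $K$ states

$$\dot x_s=\kappa h^rb_s(t,p(t)),\qquad x_s(0)=0. \tag{10}$$

The supports of the $\psi_s$ have disjoint interiors. Hence the derivatives of order $k\le r$ of the vector fields have norm at most $C\kappa h^{r-k}$. Assumption 3.1 therefore holds for a small rational constant $\kappa\in(0,1]$.

**Lemma 4.4**
Let $a=\kappa h^{r+d}/2$. All trajectories of (10) satisfy $0\le x_s(t)\le h$, and $a\{0,1\}^K\subset X$. Moreover, $X$ contains at least $e^{K/8}$ points at mutual distances at least $\kappa K^{-1/\alpha}/4$.

*Proof*
The bounds on $x_s$ are immediate. Given $z\in\{0,1\}^K$, divide the middle half of each time cell into $M^{n_u}$ intervals of length $h^d/2$, one for each index $s$ belonging to that time cell. On the interval of $s$, choose a control value with $b_s=1$ if $z_s=1$. Use $p=0$ at all other times. Then $x(1)=az$.

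By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$. Greedy selection gives at least $e^{K/8}$ vectors at mutual Hamming distances at least $K/4$. The corresponding states are at distances at least $a\sqrt K/2=\kappa K^{-1/\alpha}/4$. □

Take the largest $M$ for which this distance exceeds $2\varepsilon$. Then $K\ge c\varepsilon^{-\alpha}$, which completes the proof of Theorem 4.1.

**Theorem 4.2**
Suppose that a deterministic algorithm accesses $g_0$ only through evaluations, and finds an $\varepsilon$-solution of every problem satisfying Assumptions 3.1 and 3.2. Then it needs $\exp(c\varepsilon^{-\alpha})$ evaluations on some problem with $n_x\le C\varepsilon^{-\alpha}$ and no state constraints.

*Proof*
Choose the largest $M$ for which the separation in Lemma 4.4 exceeds $4\varepsilon/L$. The closed balls of radius $2\varepsilon/L$ about the separated points are disjoint. Run the algorithm on (10) with $g_0=0$.

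If it makes fewer than $e^{K/8}-1$ evaluations, some ball contains neither an evaluation point nor the final state of the returned control. Let $x^*$ be its center. The algorithm returns the same control for

$$g_0(x)=\min(0,\,L\|x-x^*\|-2\varepsilon).$$

That control has cost $0$, whereas $g^*=-2\varepsilon$. □

A relaxation method may inspect the formula for $g_0$, so Theorem 4.2 does not apply to it. The next theorem removes this limitation. Its instances are given by explicit formulas with rational constants, built from piecewise polynomial functions and, in case (c), a Euclidean norm.

**Theorem 4.3**
Assume ETH. Consider explicitly given problems satisfying Assumptions 3.1 and 3.2, without state constraints. No deterministic algorithm finds $\varepsilon$-solutions in time $\mathrm{poly}(\text{input length})\exp(O(\varepsilon^{-\gamma}))$ in any of the following cases:

(a) $\gamma<\alpha$;

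(b) $\gamma<\beta$, with $g_0$ restricted to be linear;

(c) $n_u=0$ and $\gamma<\alpha$, with $g_0$ restricted to be $L$ times the distance to a target point.

*Proof*
Take $(G,k)$ from Theorem 2.2. Add isolated vertices, increasing $k$ accordingly, until $K=M^d$ with $M$ a power of four. This changes $K$ and $\theta_0$ by constant factors. By Theorem 2.3,

$$\Theta(z)\equiv z^{\mathrm T}Sz-2\cdot\mathbf 1^{\mathrm T}z\ge-\operatorname{ind}(G)\qquad\text{for }z\ge0. \tag{11}$$

Equality holds at the indicator vector of a maximum independent set.

In each case we construct a problem of length $\mathrm{poly}(K)$ whose optimal value separates satisfiable from unsatisfiable instances. The gap will be $cK^{-1/\alpha}$ in (a) and (c), and $cK^{-1/\beta}$ in (b). Take $\varepsilon$ equal to a fifth of the gap. The supposed algorithm then decides 3-SAT in time $2^{o(N)}$, contrary to ETH.

(a) Use (10), and let $\hat z(x)$ be the projection of $x/a$ onto $[0,1]^K$. On that cube, $\|\nabla\Theta\|\le2(D+1)\sqrt K$. Thus

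$$g_0(x)=c\,aK^{-1/2}\,\Theta(\hat z(x))$$

is $L$-Lipschitz for small $c$. By (11) and Lemma 4.4, $g^*=-caK^{-1/2}\operatorname{ind}(G)$. The gap is $c\theta_0a\sqrt K$, which is of order $K^{-1/\alpha}$.

(b) Fix a piecewise polynomial, $1$-Lipschitz $C^r$ function $\chi$ that equals the identity on $[-D-1,D+1]$ and is constant near $+\infty$ and near $-\infty$. Append to (10) the state

$$\dot x_*=\kappa h^r\sum_sb_s(t,p)\,\chi\!\left(\frac{(Sx)_s-a}{h}\right),\qquad x_*(0)=0.$$

At each point at most one summand is active, and each row of $S$ has norm at most $\sqrt{D+1}$. Hence Assumption 3.1 holds for small $\kappa$.

By Lemma 4.4, the argument of $\chi$ stays in $[-D-1,D+1]$ along every trajectory. Therefore

$$x_*(1)=\frac1h\int_0^1\sum_s\big((Sx)_s-a\big)\dot x_s\,dt=\frac{a^2}{2h}\,\Theta\big(x(1)/a\big).$$

With $g_0=cx_*$, the optimal value is $-ca^2\operatorname{ind}(G)/(2h)$. The gap is of order $a^2K/h$, that is, of order $h^{2r+d-1}=K^{-1/\beta}$.

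(c) Introduce one variable for each vertex and each edge of $G$, giving $K'\le CK$ variables. Let $Az=b$ denote the equations

$$z_i+z_j+z_e=1\quad\text{for each edge }e=\{i,j\},\qquad K^{-1/2}\Big(\sum_{i\text{ vertex}}z_i-k\Big)=0.$$

Then $\|A\|\le C$. Redefine $h=1/(5K'+4)$ and $\psi_s(t)=\phi(t/h-5s+1)$ for $1\le s\le K'$. These functions live on windows of length $h$, each preceded and followed by a gap of length $4h$.

Put $\eta=\chi(y/(4\kappa h))$. With zero initial conditions, consider

$$\dot y=\kappa(2v_1-1),\qquad \dot x=\kappa'h^r\eta\sum_s\psi_s\,Ae_s,\qquad \dot x_*=\kappa'h^r\eta^2(\eta-1)^2\sum_s\psi_s,$$

where $e_s$ is the $s$th coordinate vector. Assumption 3.1 holds if first $\kappa$ and then $\kappa'$ are chosen small.

Let $z_s$ and $\mu_s$ be the $\psi_s$-weighted means of $\eta$ and $\eta^2(\eta-1)^2$. With $a'=\kappa'h^{r+1}\int\phi$, we have $x(1)=a'Az$ and $x_*(1)=a'\sum_s\mu_s$. The target is $(y,x,x_*)=(0,a'b,0)$.

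If $\operatorname{ind}(G)\ge k$, then $Az=b$ has a binary solution. The control can hold $\eta$ constant on each window and move it between $0$ and $1$ in each gap. Hence the target is reachable.

Conversely, for any control, $\eta$ varies by at most $1/4$ on a window. It therefore stays at distance at least $3/8$ from one of the points $0,1$. Call the other point $\bar z_s$. Jensen's inequality gives $(z_s-\bar z_s)^2\le(8/3)^2\mu_s$.

Suppose that the final state is within $c_1a'\sqrt K$ of the target, for a small constant $c_1$. For large $K$,

$$\|A\bar z-b\|\le c_1\sqrt K+CK^{1/4}\le2c_1\sqrt K.$$

Thus the binary vector $\bar z$ selects at least $k-2c_1K$ vertices and violates at most $4c_1^2K$ edge equations. Delete one endpoint of each edge whose endpoints are both selected. For small $c_1$, this leaves an independent set of size greater than $k-\theta_0K$, so the instance is satisfiable. The gap is therefore of order $a'\sqrt K$, that is, of order $K^{-1/\alpha}$. □

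In (b) and (c) the objective is convex, so all the nonconvexity comes from the ODEs.

*Remark 4.1*
For $n_u=0$, a list of controls containing an $\varepsilon$-optimal control for every problem must have at least $\exp(c\varepsilon^{-1/r})$ members. To see this, take the $\psi_s$ of (10) and random signs $\sigma_s$. Consider $\dot x=\kappa h^rv_1\sum_s\sigma_s\psi_s$, with $x(0)=0$ and $g_0=Lx$. The cost is $a''\sum_s\sigma_sz_s$, where $z\in[0,1]^K$ is determined by the control and $a''K$ is of order $h^r$. The optimum is at most $-a''K/2$ with probability at least $1/2$. By Hoeffding's inequality, a fixed control has cost at most $-a''K/4$ with probability at most $e^{-K/32}$.

*Remark 4.2*
The Euclidean norm is essential. In the 1-norm, which is used in [1], the system (10) still satisfies Assumption 3.1, but the points of Lemma 4.4 are $ch^r$ apart. The entropy exponent for that norm is therefore at least $d/r>\alpha$.

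## 5. COMPUTING GLOBAL SOLUTIONS

Theorem 4.1 does not by itself give an algorithm with the same exponent. If nearby states are merged at every time step, the errors add up. The merging radius must then be smaller than $\varepsilon$ by a factor equal to the number of steps. This loss is avoided by merging only trajectories that have a common initial segment, at a radius proportional to the time elapsed since that segment ended.

### 5.1. Recursive search

Let $\gamma$ be a negative power of two. Put $P_\gamma=P\cap\gamma\mathbb Z^{n_p}$ and $\Delta=\gamma^2(\gamma/2)^{n_p}=2^{-k}$. A *step control* takes values in $P_\gamma$ and is constant on each dyadic interval of length $\Delta$. By Lemma A.1, step controls approximate every trajectory uniformly to within $C\gamma$. We take $\gamma$ to be a sufficiently small multiple of $\varepsilon$, so that $k=O(\log(1/\varepsilon))$.

Juxtaposition denotes concatenation of controls. Simulations are treated as exact until §5.3.

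**Definition 5.1**
For a dyadic interval $J=[a,b]$ and a step control $\pi$ on $[0,a]$, the list $\mathrm{Search}(J,\pi)$ is defined as follows.

1. If $|J|=\Delta$, it consists of all extensions of $\pi$ by one step.
2. Otherwise, let $J_1,J_2$ be the halves of $J$. The *candidates* are the members of $\mathrm{Search}(J_2,\sigma)$, for all $\sigma\in\mathrm{Search}(J_1,\pi)$. A *pruning rule* selects the candidates to be returned.

Let $\Phi$ be a vector-valued function of step controls on $I$. A pruning rule is *$\theta$-safe for $\Phi$* if the following holds in every call. For each candidate $\sigma$ and each step control $\omega$ on $[b,1]$, some returned $\sigma'$ satisfies $\Phi(\sigma'\omega)\le\Phi(\sigma\omega)+\theta|J|$ in every component.

**Lemma 5.1**
If the rule is $\theta$-safe for $\Phi$, then for every step control $p$ some $\sigma\in\mathrm{Search}(I,\emptyset)$ satisfies $\Phi(\sigma)\le\Phi(p)+k\theta$. If no returned list has more than $R$ members, there are at most $(R+2)^k$ calls, each with at most $R^2$ candidates.

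*Proof*
Let $|J|=2^j\Delta$. We claim that for all step controls $\tau$ on $J$ and $\omega$ on $[b,1]$, some $\sigma\in\mathrm{Search}(J,\pi)$ satisfies

$$\Phi(\sigma\omega)\le\Phi(\pi\tau\omega)+j\theta|J|.$$

This is clear for $j=0$. For $j\ge1$, write $\tau=\tau_1\tau_2$. Apply the induction hypothesis on $J_1$, with continuation $\tau_2\omega$, to obtain $\sigma_1$. Apply it again on $J_2$, with initial segment $\sigma_1$ and continuation $\omega$. This produces a candidate with total loss at most $(j-1)\theta|J|$. Pruning adds at most $\theta|J|$, which proves the claim.

Each call makes at most $R+1$ direct subcalls, and the counts follow. □

**Theorem 5.1**
Under Assumptions 3.1 and 3.2, an $\varepsilon$-solution of (3) can be computed deterministically with work $\mathrm{poly}(n_x)\exp(\tilde O(\varepsilon^{-\alpha}))$. The same computation gives a finite list of controls such that the $\varepsilon$-balls about their final states cover $X$. It uses only values of $f,g_0,g_1,g_2$ and does not require knowledge of $r$.

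*Proof*
Let $\delta=c\varepsilon/k$, and prune as follows. Scan the candidates in increasing order of

$$\nu(\sigma)=\max_{t\le b}g_1(t,x(t,\sigma)).$$

Keep a candidate exactly when its state at time $b$ is more than $\delta|J|$ from those of all candidates already kept.

Every candidate $\sigma$ then has a kept $\sigma'$ with $\nu(\sigma')\le\nu(\sigma)$ and $\|x(b,\sigma')-x(b,\sigma)\|\le\delta|J|$. By Gronwall's inequality, the two trajectories remain within $C\delta|J|$ under any common continuation. Thus the rule is $C\delta$-safe for

$$\Phi=\Big(g_0(x(1)),\ \max_{t\in I}g_1(t,x(t)),\ g_2(x(1))\Big).$$

It is also $C\delta$-safe for $\Phi=\|x(1)-x^*\|$, for each fixed $x^*$. With Lemmas 5.1 and A.1, the latter gives the covering property.

If (3) is feasible, apply the same two lemmas to a feasible control of cost at most $g^*+\varepsilon/8$. For small constants, the final list contains a control with cost at most $g^*+\varepsilon/2$ and constraint values at most $\varepsilon/4$. Return a least-cost member among those with constraint values at most $\varepsilon/2$. If there is none, declare infeasibility.

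It remains to bound the lists. In a call $\mathrm{Search}(J,\pi)$, all candidates pass through $\bar x=x(a,\pi)$. The rescaled state $y(s)=(x(a+|J|s)-\bar x)/|J|$ satisfies

$$\frac{dy}{ds}=f\big(a+|J|s,\ p(a+|J|s),\ \bar x+|J|y\big),\qquad y(0)=0.$$

This system obeys Assumption 3.1 with the same $L$. The kept candidates give points of its reachable set that are more than $\delta$ apart. Their number is at most $\exp H_r(\delta/2)=\exp(\tilde O(\varepsilon^{-\alpha}))$. The lists at the lowest level have $|P_\gamma|=\varepsilon^{-O(1)}$ members. Since $k=O(\log(1/\varepsilon))$, Lemma 5.1 gives the work bound. □

### 5.2. Smooth problems without state constraints

For smooth problems, the remaining cost is nearly affine on a small cluster of states. Much larger clusters can therefore be used, provided that a best candidate is kept for each possible slope.

**Theorem 5.2**
Let Assumption 3.1 hold with $r\ge2$. Let $\nabla g_0$ be bounded by $L$ and $L$-Lipschitz, and suppose that there are no state constraints. Then an $\varepsilon$-solution can be computed deterministically with work $\mathrm{poly}(n_x)\exp(\tilde O(\varepsilon^{-\beta}))$, using values and first derivatives of the data.

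*Proof*
Define $h$, $\delta$ and $\eta$ by

$$h^{2r+d-1}=c\varepsilon/k,\qquad\delta=h^{r+d/2},\qquad\eta=h^{r-1+d/2}.$$

For a control $\omega$ on $[b,1]$, let $G_\omega(y)$ be the cost obtained by applying $\omega$ from the state $y$ at time $b$. Then $\nabla G_\omega(y)=\lambda(b)$, where

$$\dot\lambda=-D_xf(t,\omega(t),x)^{\mathrm T}\lambda,\qquad\lambda(1)=\nabla g_0(x(1)). \tag{12}$$

By Gronwall's inequality, $\|\lambda\|\le C$ and $\nabla G_\omega$ is $C$-Lipschitz.

For each grid time $b$, we first compute a finite set $\Lambda_b$ that approximates, to within $\eta$, the vector $\lambda(b)$ of every control on $I$. Use Theorem 5.1 to cover $X$ with radius $c\eta$. From each center $\bar x$, consider (2) and (12) backward in time, starting at $(\bar x,\nabla g_0(\bar x))$. Cut off the field for large $\lambda$ as in Remark 3.1, and rescale $[b,1]$ to unit length.

The resulting system satisfies Assumption 3.1 with $r-1$ in place of $r$ and $C$ in place of $L$. Cover its reachable set with radius $c\eta$, again by Theorem 5.1. Let $\Lambda_b$ collect the $\lambda$-components of all the centers obtained. Lipschitz dependence on the starting point gives the required accuracy for small $c$. Since

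$$\eta^{-2d/(d+2(r-1))}=h^{-d},$$

we have $|\Lambda_b|\le\exp(\tilde O(h^{-d}))$, and the work is $\mathrm{poly}(n_x)\exp(\tilde O(h^{-d}))$.

Now run the search with the following rule. Among the candidates' states at time $b$, choose a maximal subset whose points are more than $\delta|J|$ apart. Assign each candidate to a point of this subset within distance $\delta|J|$. In each resulting cluster, and for each $\lambda\in\Lambda_b$, keep one candidate minimizing $\lambda^{\mathrm T}x(b)$.

As in the preceding proof, there are at most $\exp H_r(\delta/2)=\exp(\tilde O(h^{-d}))$ clusters. The lists therefore have size $\exp(\tilde O(h^{-d}))$.

To check safety, take a candidate $\sigma$ and a continuation $\omega$, and put $y=x(b,\sigma)$. Choose $\lambda\in\Lambda_b$ within $\eta$ of $\nabla G_\omega(y)$. Let $y'$ be the state kept for $\lambda$ in the cluster of $\sigma$. Then $\lambda^{\mathrm T}(y'-y)\le0$ and $\|y'-y\|\le2\delta|J|$. Since $\delta\le\eta$,

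$$G_\omega(y')-G_\omega(y)\le\eta\|y'-y\|+C\|y'-y\|^2\le C\delta\eta|J|.$$

By Lemma 5.1, the total loss is at most $Ck\delta\eta=Cc\varepsilon$. Together with Lemma A.1, this shows that a least-cost member of the final list is an $\varepsilon$-solution. Finally, $h^{-d}=\tilde O(\varepsilon^{-\beta})$. □

### 5.3. Implementation

Exact simulation is unnecessary. Suppose that states and compared function values are computed to within $c\Delta\min(\delta,\theta)$, where $\theta$ is the safety constant of the rule. Points treated as separated are then still more than $\delta|J|/2$ apart. Each safety inequality acquires an additional error of at most $\theta|J|$. Both proofs hold with adjusted constants.

This accuracy is at least $\varepsilon^{C}$. Euler's method attains it for a step control in $\varepsilon^{-O(1)}$ steps, with an error constant independent of $n_x$. The same time grid evaluates $\nu$ accurately enough, and $O(\log(n_x/\varepsilon))$ binary places suffice. The upper bounds therefore also hold in the Turing model whenever the data can be evaluated to this precision in polynomial time. This includes the instances of Theorem 4.3.

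## 6. SAMPLE PROBLEM

**Example 6.1**
The example in [1] is a single negative resistance oscillator with two constant parameters. Consider instead a ring of $n$ resistively coupled oscillators, with the two parameters replaced by controls:

$$\dot x_{1,j}=v_1x_{2,j},\qquad\dot x_{2,j}=-v_2\big(x_{1,j}+\varrho(x_{2,j})+2x_{2,j}-x_{2,j-1}-x_{2,j+1}\big).$$

Indices are taken modulo $n$, and $\|x_0\|\le1$. The resistor characteristic $\varrho$ is a fixed Lipschitz function with $\varrho(0)=0$; it may, for instance, be piecewise linear.

The Euclidean Lipschitz constants of the vector fields do not depend on $n$. All trajectories therefore remain in a ball of fixed radius, and Remark 3.1 applies with $r=1$ and $d=1$. A voltage limit $\max_j|x_{2,j}(t)|\le V$ is a $1$-Lipschitz path constraint. By Theorem 5.1, steering as close as possible to a target under this limit takes work $\mathrm{poly}(n)\exp(\tilde O(\varepsilon^{-2/3}))$.

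Suppose that $\varrho'$ is also Lipschitz. The nonconstant part of the Jacobian is diagonal, so it is Lipschitz in the operator norm, uniformly in $n$. The same algorithm then runs with exponent $2/5$. If the voltage limit is removed and the objective is a fixed-norm linear function of the final state, Theorem 5.2 gives exponent $1/4$. These are upper bounds; the lower bounds of §4.2 concern the whole class and not this particular circuit.

## 7. CONCLUSION

For a fixed horizon, a fixed number of controls and Euclidean bounds on the data, the dimension-free complexity exponent of global optimal control has been determined for every integer smoothness $r\ge1$. With a Lipschitz objective and Lipschitz state constraints it is $2d/(d+2r)$, which is also the entropy exponent of the reachable set. For $r\ge2$, an objective with Lipschitz gradient and no state constraints, it is $d/(d+2r-1)$. The first lower bound is unconditional for deterministic methods based on evaluations. For explicitly given problems, both lower bounds assume ETH.

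The results are asymptotic and concern the worst case. The constants grow quickly with $L$, and no claim of practical efficiency is made. The lower bounds for $\alpha$ use nonsmooth objectives, so the exponent for a smooth objective with a fixed number of smooth constraints is not settled here. The exact logarithmic factors also remain open.

## A. SUPPORTING MATERIAL

The following chattering estimate is standard. The proof is included to show that its constant does not depend on $n_x$.

**Lemma A.1**
Under Assumption 3.1, for every control $p$ there is a step control $p'$ with $\max_{t\in I}\|x(t,p)-x(t,p')\|\le C\gamma$.

*Proof*
Round the values of $p$ to $P_\gamma$. This changes $f$ by at most $C\gamma$. Divide $I$ into blocks of length $\gamma$. On each block, round the time spent at each value up or down to a multiple of $\Delta$, preserving the total. Let $p'$ take these values consecutively for the rounded times.

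Write $x=x(\cdot,p)$. For each fixed control value, $f$ is $C$-Lipschitz in time along $x$. The integral of $f(s,p(s),x(s))-f(s,p'(s),x(s))$ over a full block therefore has norm at most $C(\gamma^2+|P_\gamma|\Delta)\le C\gamma^2$. Over part of a block, its norm is at most $C\gamma$. Hence

$$\|x(t,p)-x(t,p')\|\le C\gamma+C\int_0^t\|x(s,p)-x(s,p')\|\,ds,$$

and Gronwall's inequality completes the proof. □

## REFERENCES

1. Scott JK, Chachuat B, Barton PI. Nonlinear convex and concave relaxations for the solutions of parametric ODEs. *Optim. Control Appl. Meth.* 2013; **34**:145–163.
2. Scott JK, Barton PI. Convex relaxations for nonconvex optimal control problems. *Proc. 50th IEEE Conference on Decision and Control*, 2011.
3. Scott JK, Barton PI. Improved relaxations for the parametric solutions of ODEs using differential inequalities. *J. Glob. Optim.* 2013; **57**:143–176.
4. Song Y, Khan KA. Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations. *Math. Program.* 2022; **196**:521–565.
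5. Houska B, Chachuat B. Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. *J. Optim. Theory Appl.* 2014; **162**:208–248.
6. Houska B, Chachuat B. Global optimization in Hilbert space. *Math. Program.* 2019; **173**:221–249.
7. Alla A, Falcone M, Saluzzi L. An efficient DP algorithm on a tree-structure for finite horizon optimal control problems. *SIAM J. Sci. Comput.* 2019; **41**:A2384–A2406.
8. Deshpande SA, How JP. Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314, 2026.
9. Grüne L, Kloeden PE. Higher order numerical schemes for affinely controlled nonlinear systems. *Numer. Math.* 2001; **89**:669–690.
10. Ball K, Pajor A. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press, 1990; 25–32.
11. Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.* 2024; **24**:481–537.
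12. Maurer A. A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.* 2016; **650**:109–122.
13. Savitch WJ. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 1970; **4**:177–192.
14. Motzkin TS, Straus EG. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 1965; **17**:533–540.
15. Vershynin R. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press, 2013.
17. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 2001; **63**:512–530.
18. Dinur I. The PCP theorem by gap amplification. *J. ACM* 2007; **54**(3):Article 12.
19. Papadimitriou CH, Yannakakis M. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 1991; **43**:425–440.
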